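# A sharp logarithmic growth threshold for the convergence of a finite difference scheme for planar mean field games with time-dependent Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achdou and Porretta proved that monotone finite difference approximations of second order mean field games on the two-dimensional torus converge, along subsequences, to weak solutions, provided the Hamiltonian grows at most quadratically. We study how far this condition can be relaxed for convex Hamiltonians $H(t,x,p)$ and local couplings bounded from below. For every $\gamma>2$ we construct a smooth, time-dependent Hamiltonian with $0\le H\le C|p|^2\log^\gamma(2+|p|)$ and the following property. For the coupling $F(m)=m$ and suitable smooth data, the value function of every limit of the scheme jumps in time, and the system has no weak solution. The exponent is sharp: if the numerical Hamiltonian has this growth with $\gamma=2$, then subsequences converge to weak solutions, whose density is weakly continuous in time. Strong continuity of the density, which is part of the quadratic theorem, fails for every superquadratic Hamiltonian, given a bounded coupling and a suitable continuous cost.

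## 1. Introduction

The theory of mean field games, due to Lasry and Lions [17] and to Huang, Malhamé and Caines [14], describes equilibria among many small interacting players. Its basic model couples the value function $u$ of one player with the density $m$ of the population. In $Q=(0,T)\times\mathbb T^2$, with $t$ denoting the time left to play, it reads

$$\partial_tu-\nu\Delta u+H(t,x,Du)=F(m),\tag{1.1}$$

$$\partial_tm+\nu\Delta m+\operatorname{div}\big(mH_p(t,x,Du)\big)=0,\tag{1.2}$$

$$u(0)=u_0,\qquad m(T)=m_T.\tag{1.3}$$

Here $\nu>0$, $H$ is convex in $p$, and $F$ is continuous and bounded from below.

When the growth of $F$ is unrestricted, the natural estimates give little more than $F(m)\in L^1$. Porretta [20] developed a theory of weak solutions at this level of regularity for Hamiltonians of at most quadratic growth. Superquadratic Hamiltonians have mostly been studied when $H$ is comparable to a power of $|p|$ and the source has additional integrability. In that setting there are the maximal regularity results of [11, 16] and, for first order equations, the Sobolev estimates of [10]. There is also the variational theory of [9], in which the Bellman equation is relaxed to an inequality. These results do not say at which growth the equation itself can be lost.

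On the numerical side, we consider the scheme of Achdou and Capuzzo-Dolcetta [2]. Its convergence to classical solutions is proved in [1]; for recent error bounds for finite elements, see [18]. Achdou and Porretta [3] proved its convergence to weak solutions. They showed that the discrete gradients are compact in $L^1$, and then passed to the limit in the Bellman equation with the exponential test functions of Boccardo, Murat and Puel [7]. That step requires quadratic growth.

The purpose of this paper is to find out how much of this restriction belongs to the problem. We allow $H$ to depend on time, and consider the growth $|p|^2\log^\gamma|p|$. For $\gamma>2$ we construct a smooth game which has no weak solution, and for which the limits of the scheme jump at an interior time. For $\gamma\le2$ we prove convergence to weak solutions. We also show that one conclusion of [3], the continuity of $m$ with values in $L^1$, does not extend to any superquadratic Hamiltonian.

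The value $\gamma=2$ has a heuristic explanation. The example contains a branching tree of thin corridors in space-time. At the scale $2^{-k}$, the corridors have relative width $\theta_k$, and inside them $H\approx k^\gamma|p|^2$. A player pays about $1/(\theta_kk^\gamma)$ to follow one generation. That generation lowers the mean of $u$ by a fraction of order $\theta_k$. Both quantities can be made summable exactly when $\sum k^{-\gamma/2}<\infty$.

We recall the scheme in §2 and state the results in §3. The estimates of §4 hold for any growth, and the example is built in §5. In §6 we replace the exponential test functions by an equi-integrability theorem for the discrete heat operator. The remaining proofs are completed in §7.

Several ideas are borrowed. The ill-posedness results of Delbaen, Hu and Bao [12] for backward stochastic equations already exploit the fact that superquadratic growth makes control at fine scales cheap. The obstacle problem in §6.1 is a form of partial balayage [13]. We also use half-relaxed limits [4], the two-point method of Ishii and Lions [15], a Gaussian frequency of the type used by Poon [19], truncation estimates [6], and the logarithmic inequality behind [8].

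## 2. Finite difference schemes

**Elementary operators.** Let $\Delta t=T/N_T$ and $t_n=n\Delta t$, and let $\mathbb T_h^2$ be the uniform grid of step $h$. For grid functions we write $(v,w)=h^2\sum v_{i,j}w_{i,j}$ and

$$(\nabla_hv)_{i,j}=\tfrac1h\big(v_{i+1,j}-v_{i,j},\ v_{i,j}-v_{i-1,j},\ v_{i,j+1}-v_{i,j},\ v_{i,j}-v_{i,j-1}\big).$$

Let $\Delta_h$ be the five point Laplacian. We set $L=\partial_t-\nu\Delta$ and

$$(L_hv)^{n+1}=\frac{v^{n+1}-v^n}{\Delta t}-\nu\Delta_hv^{n+1},\qquad |\nabla_h^-v|(x)=\max_{y\sim x}\frac{(v(x)-v(y))^+}{h},$$

where $y$ runs over the four neighbours of $x$.

**Numerical Hamiltonian.** We call $g:[0,T]\times\mathbb T^2\times\mathbb R^4\to\mathbb R$ a numerical Hamiltonian for $H$ if:

- $(\mathbf g_1)$ $g$ is nonincreasing in $q_1,q_3$ and nondecreasing in $q_2,q_4$;
- $(\mathbf g_2)$ $g(t,x,p_1,p_1,p_2,p_2)=H(t,x,p)$;
- $(\mathbf g_3)$ $g$ and $g_q$ are continuous;
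- $(\mathbf g_4)$ $g$ is convex in $q$.

If $H=\mathcal H(t,x,|p|)$, the upwind choice is $g=\mathcal H(t,x,|(q_1^-,q_2^+,q_3^-,q_4^+)|)$.

**The discrete system.** For $0\le n<N_T$ and every grid function $w$,

$$(L_hu)^{n+1}+g(t_{n+1},\cdot,\nabla_hu^{n+1})=F(m^n),\tag{2.1}$$

$$\Big(\frac{m^{n+1}-m^n}{\Delta t}+\nu\Delta_hm^n,\,w\Big)=\big(m^n,\ g_q(t_{n+1},\cdot,\nabla_hu^{n+1})\cdot\nabla_hw\big).\tag{2.2}$$

The datum $u^0$ consists of the nodal values of $u_0$, and $m^{N_T}$ of the cell averages of $m_T$.

By $(\mathbf g_1)$, equation (2.1) has a comparison principle, and the linear scheme (2.2) preserves order and mass. Solutions exist by Brouwer's theorem [2, 3]; that argument is unaffected by the dependence on $t$.

We denote by $u_h$ and $m_h$ the piecewise constant functions equal to $u^{n+1}$ and $m^n$ on $(t_n,t_{n+1}]$. Other grid functions are extended in the same way. The notation $h\to0$ refers to a sequence along which both $h$ and $\Delta t$ tend to zero, with no relation between them.

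## 3. Running assumptions and statement of the main results

Throughout the paper:

- $u_0$ is continuous, and $m_T$ is a bounded probability density;
- $F$ is continuous and nonnegative on $\mathbb R_+$;
- $g$ satisfies $(\mathbf g_1)$–$(\mathbf g_4)$.

A coupling that is only bounded from below reduces to this case by adding a linear function of $t$ to $u$. The growth condition under study is

$$g(t,x,q)\le C\big(1+|q|^2\log^\gamma(2+|q|)\big).\tag{G$_\gamma$}$$

The assumptions of [3] imply (G$_0$).

We call $(u,m)$ a **weak solution** if:

1. $u\in L^1(0,T;W^{1,1})$ and $0\le m\in L^1(Q)$;
2. $H(\cdot,Du)$, $mF(m)$ and $m[H_p(\cdot,Du)\cdot Du-H(\cdot,Du)]$ belong to $L^1(Q)$;
3. (1.1)–(1.2) hold in the sense of distributions, with (1.3) included in the weak formulation.

Then $u\in C([0,T];L^1)$ by Duhamel's formula, and $t\mapsto m(t)$ is a weakly continuous curve of probability measures. The definition in [3] also requires $m\in C([0,T];L^1)$.

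A **limit of the scheme** is a limit of $(u_h,m_h)$ in $L^1(Q)^2$ as $h\to0$. By Proposition 4.3, every sequence of discrete solutions has a subsequence with such a limit.

**Theorem 3.1.** *Let $\gamma>2$. There exist $t_*\in(0,T)$, $\bar u\in C^\infty(\mathbb T^2)$ and $H\in C^\infty([0,T]\times\mathbb T^2\times\mathbb R^2)$ with the following properties. The function $H$ is convex and radial in $p$, its upwind discretization satisfies $(\mathbf g_1)$–$(\mathbf g_4)$ and* (G$_\gamma$)*, and*

$$0\le H(t,x,p)\le C|p|^2\log^\gamma(2+|p|).$$

*Let $g$ be any numerical Hamiltonian for $H$, and let $F(m)\le C(1+m^r)$ for some $r\ge1$. If $u_0=\Lambda\bar u$ with $\Lambda$ large enough, depending on $g,F,m_T$, then:*

*(a) every limit $(u,m)$ of the scheme satisfies*

$$\int_{\mathbb T^2}u(t)\ge\frac\Lambda2\ \text{ for a.e. }t<t_*,\qquad\int_{\mathbb T^2}u(t)\le\frac\Lambda4\ \text{ for a.e. }t>t_*,\tag{3.1}$$

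*and hence is not a weak solution;*

*(b) if $r=1$, the system (1.1)–(1.3) has no weak solution.*

For instance, one may take $F(m)=m$ and $m_T=1$. The next result shows that no such example exists for $\gamma\le2$.

**Theorem 3.2.** *Assume* (G$_2$)*. Every sequence of discrete solutions with $h\to0$ has a subsequence which converges to a weak solution $(u,m)$ in $L^\beta(Q)^2$, for all $\beta<2$. Along this subsequence, the discrete gradients of $u_h$ converge in $L^\alpha(Q)$ for all $\alpha<4/3$, and*

$$g(\cdot,\nabla_hu_h)\to H(\cdot,Du)\quad\text{in }L^1(Q).$$

Unlike the theorem of [3], this makes no claim of Sobolev regularity or strong time continuity for $m$. The latter is false in general.

**Theorem 3.3.** *Assume that $H(t,x,p)/|p|^2\to\infty$ as $|p|\to\infty$, uniformly in $(t,x)$, and that $F$ is bounded. Given $g$ and $m_T$, there is a continuous $u_0$ such that, for every limit of the scheme, $m(0)$ is singular with respect to Lebesgue measure. In particular, $m\notin C([0,T];L^1)$.*

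**Remark 3.4.** Theorem 3.3 covers time-independent Hamiltonians such as $|p|^\beta$ with $\beta>2$. So the theorem of [3], with all of its conclusions, extends to no superquadratic Hamiltonian.

The Hamiltonian of Theorem 3.1 depends on time and is not coercive. Some time dependence is needed for a jump in a decoupled problem with smooth data. Indeed, if $g$ is independent of $t$, $F$ is constant and $u_0$ is smooth, the comparison principle bounds the discrete time derivative of $u_h$. We do not claim that (G$_2$) is optimal in Theorem 3.2 among time-independent Hamiltonians.

Rescaling time, we take $\nu=1$ from now on. We write $P_\tau$ for the heat semigroup and $G_\tau$ for its kernel on $\mathbb R^2$. Functions on $\mathbb T^2$ are identified with periodic functions.

## 4. A priori estimates

No growth condition is used in this section. We rely on the following result of Achdou and Porretta.

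**Lemma 4.1** ([3, §5]). *Suppose that $\|w_h^0\|_{L^1}+\|L_hw_h\|_{L^1(Q)}\le C$. Along a subsequence, $w_h\to w$ in $L^\beta(Q)$ for all $\beta<2$, and $\nabla_hw_h\to(D_1w,D_1w,D_2w,D_2w)$ a.e. and in $L^\alpha(Q)$ for all $\alpha<4/3$.*

Applied to the fundamental solution $\mathcal K_h$ of $L_h$, the lemma and Hölder's inequality give

$$\|\nabla_h\mathcal K_h\|_{L^\alpha(Q)}\le C_\alpha\quad(\alpha<4/3),\qquad\|\nabla_h\mathcal K_h\|_{L^1((0,\tau)\times\mathbb T^2)}\le C\tau^{1/5}.\tag{4.1}$$

Set $g^*=g_q\cdot q-g$. Convexity gives $g^*(q)\ge g_q(q)\cdot q'-g(q')$ for every $q'$. Therefore

$$R|g_q|\le g^*+C_R\quad\text{for all }R\ge0,\qquad C_R=\max_{t,x,\,|q'|\le R}g^+(t,x,q').\tag{4.2}$$

When their arguments are omitted, $g$, $g_q$ and $g^*$ are evaluated as in (2.1). Multiply (2.1) by $m^n$, take $w=u^{n+1}$ in (2.2), and sum over the time levels. This gives

$$\int_0^{t_n}\!\!\int_{\mathbb T^2}m_h\big(g^*+F(m_h)\big)=(m^n,u^n)-(m^0,u^0).\tag{4.3}$$

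**Lemma 4.2.** *For small $h$ and $\Delta t$, with $C$ independent of $u_0$,*

$$\int_Qm_h|g^*|+m_hF(m_h)+|L_hu_h|\le C(1+\|u_0\|_\infty).$$

*Proof.* Comparison gives $u_h\ge-\|u_0\|_\infty-C$. Write $g=g(\cdot,0)+b\cdot q+\tilde g$, where $b=g_q(\cdot,0)$ and $\tilde g\ge0$.

Let $\varrho$ solve (2.2) with $b$ in place of $g_q$ and with the constant terminal value $\|m_T\|_\infty$. By Duhamel's formula and (4.1), a solution of this scheme starting from $1$ stays in $[1/2,3/2]$ for a fixed length of time. Iterating and using order preservation, we get $1/C\le\varrho\le C$.

Subtracting from (4.3) the corresponding identity for $\varrho$ yields

$$\int_Qm_h(g^*+F)+\varrho\tilde g=\int_Q\varrho\,(F-g(\cdot,0))+(m^{N_T}-\varrho^{N_T},u^{N_T})-(m^0-\varrho^0,u^0).$$

We have $m^{N_T}\le\varrho^{N_T}$, $g^*\ge-C$, and $\varrho F(m_h)\le\frac12m_hF(m_h)+C$. Hence $m_h|g^*|$, $m_hF(m_h)$, $F(m_h)$ and $\tilde g$ satisfy the required $L^1$ bound, and so does $L_hu_h+b\cdot\nabla_hu_h$.

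Finally, apply Duhamel's formula in $L^1$ with the weight $e^{-\lambda t}$. For large $\lambda$, (4.1) allows us to absorb the drift term. This bounds $\nabla_hu_h$, and therefore $L_hu_h$. ∎

**Proposition 4.3.** *Along a subsequence, $u_h\to u$ in the sense of Lemma 4.1, while $m_h\to m$ and $F(m_h)\to F(m)$ in $L^1(Q)$, and $m^0\rightharpoonup m(0)$ as measures. The pair $(u,m)$ has all the properties of a weak solution, except that (1.1) is replaced by*

$$\int_Q-u\,\partial_t\varphi+Du\cdot D\varphi+H(\cdot,Du)\varphi\le\int_{\mathbb T^2}u_0\varphi(0)+\int_Qf\varphi,\tag{4.4}$$

*with $f=F(m)$, for all smooth $\varphi\ge0$ such that $\varphi(T)=0$.*

*Proof.* Lemma 4.1 applies to $u_h$. By (4.2), the fluxes $m_hg_q$ are bounded in $L^1$. After reversing time, we can write

$$m_h=w_h+\sum_{i=1}^4\partial_{i,h}w_{i,h}.\tag{4.5}$$

Here $w_h$ solves the discrete heat equation with datum $m^{N_T}$. Each $w_{i,h}$ solves it with zero datum and source $m_hg_{q_i}$, and each $\partial_{i,h}$ is a one-sided difference. Lemma 4.1 therefore makes $m_h$ compact in $L^1$, and we may assume that it converges a.e.

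The bound on $m_hF(m_h)$ makes $F(m_h)$ equi-integrable. So are the fluxes, since $R\int_Em_h|g_q|\le C+C_R\int_Em_h$ for every $R$ and every measurable set $E$. Both converge in $L^1$ by Vitali's theorem. Together with $(\mathbf g_2)$, this gives (1.2) and the convergence of $m^0$.

The integrability properties and (4.4) follow from Fatou's lemma, because $g^*\ge-C$ and $g\ge-C(1+|\nabla_hu_h|)$. ∎

## 5. A smooth game without weak solutions

### 5.1. Construction of the Hamiltonian

Fix $\gamma>2$. For $k\ge k_0$, set

$$\ell_k=2^{-k},\quad\theta_k=k^{-\gamma/2},\quad\varepsilon_k=\theta_k\ell_k,\quad\tau_k=\theta_k\ell_k^2,\quad A_k=\theta_k^{-2},\quad R_k=\theta_k/\ell_k.$$

Then $\sum\theta_k<\infty$, and

$$A_kR_k^2=\frac1{A_k\varepsilon_k^2}=\frac{\theta_k}{\tau_k}.\tag{5.1}$$

Let $s_k=\sum_{k_0\le j<k}\tau_j$ and $t_*=\lim s_k$, so that $t_*-s_k\le2\tau_k$. The integer $k_0$ will be large, depending only on $\gamma$ and $T$. In particular, we assume that $R_k$ increases, $R_k\ge2^{k/2}$, $\varepsilon_{k+1}\ge\varepsilon_k/4$, and $t_*+2\tau_{k_0}<T$.

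**The corridors.** Let $\Gamma_k=\ell_k\mathbb Z^2/\mathbb Z^2$. Each $y\in\Gamma_{k+1}$ has a unique parent $y'\in\Gamma_k$ with $y-y'\in\{0,\ell_{k+1}\}^2$. Let $X_{k,y}(t)$ move linearly from $y'$ to $y$ during $[s_k,s_{k+1}]$, and be constant before and after. Its speed is at most $1/\varepsilon_k$. For $\lambda\ge1$, define

$$\mathcal C_k^\lambda=\big\{(t,x):\ t\ge s_k-(\lambda-1)\varepsilon_k^2,\ \ |x-X_{k,y}(t)|\le\lambda\varepsilon_k\text{ for some }y\in\Gamma_{k+1}\big\}.$$

Choose smooth functions $0\le\chi_k\le1$ such that

$$\chi_k=1\ \text{ on }\mathcal C_k^1\cup\{t\ge t_*+\tau_k\},\qquad\chi_k=0\ \text{ on }\{t\le t_*\}\setminus\mathcal C_k^2.$$

Define recursively $a_k=\chi_k\big(A_k-\sum_{k_0\le j<k}a_j\big)$. Then $a_k\ge0$ and $\sum_{j\le k}a_j\le A_k$, with equality where $\chi_k=1$.

**The Hamiltonian.** Let $\eta$ be smooth and convex on $\mathbb R_+$, zero on $[0,1]$, and such that $s^2/2-C\le\eta(s)\le s^2$. Set

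$$\mathcal H_0(t,x,s)=\sum_{k\ge k_0}a_k(t,x)R_k^2\,\eta(s/R_k).$$

Only indices $k\le2\log_2s$ contribute. Thus $\mathcal H_0$ is smooth, convex in $s$, and at most $Cs^2\log^\gamma(2+s)$.

We now make it Lipschitz in $s$ before the time $t_*$. Let $\kappa(t)=\exp(-1/(t_*-t))$ for $t<t_*$, and $\kappa(t)=0$ otherwise. Let $\zeta:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$H(t,x,p)=\int_0^{|p|}(|p|-s)\,\partial_s^2\mathcal H_0(t,x,s)\,\zeta(\kappa(t)s)\,ds.$$

This function is smooth, convex in $p$, and zero near $p=0$. It satisfies $0\le H\le\mathcal H_0(t,x,|p|)$, with equality on the right when $\kappa(t)|p|\le1$. Its upwind discretization satisfies $(\mathbf g_1)$–$(\mathbf g_4)$ and (G$_\gamma$). We shall use three further properties.

- **(H1)** For each $t_1<t_*$, $H$ is Lipschitz in $p$, uniformly on $[0,t_1]\times\mathbb T^2$.
- **(H2)** For $t<t_*$, $H(t,x,\cdot)=0$ outside $\bigcup_k\mathcal C_k^2$.
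- **(H3)** Let $\kappa_k=\exp(-1/(2\tau_k))$. If $t\ge s_k$ and $\chi_k(t,x)=1$, then

$$H\ge A_k\big(\tfrac12|p|^2-CR_k^2\big)\ \text{ for }|p|\le\frac1{\kappa_k},\qquad H\ge\frac{|p|}{\kappa_k}\ \text{ for }|p|\ge\frac1{\kappa_k}.$$

For large $k_0$, the last inequality follows from the preceding one at $|p|=1/\kappa_k$, because $H/|p|$ is nondecreasing in $|p|$.

Finally, let $0\le\bar u\le1$ be a smooth function that vanishes on the discs $B(y,\varepsilon_{k_0})$, $y\in\Gamma_{k_0}$, and has $\int\bar u\ge3/4$. Put $u_0=\Lambda\bar u$.

### 5.2. A lower bound before the time $t_*$

By (H1) and standard parabolic theory, the problem

$$LU+H(\cdot,DU)=0,\qquad U(0)=u_0,$$

has a smooth solution on $[0,t_*)\times\mathbb T^2$. The maximum principle gives $U\ge0$.

**Lemma 5.1.** *If $k_0$ is large, then $\int U(t)\ge\Lambda/2$ for all $t<t_*$ and all $\Lambda>0$.*

*Proof.* Define

$$\sigma=5\sum_k\varepsilon_k^{-2}\mathbf 1_{\mathcal C_k^4\cap\{t\le t_*\}},\qquad\Theta(t)=\int_{-\infty}^tP_{t-s}\sigma(s)\,ds.$$

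For $t<t_*$ the sum is locally finite, and $\Theta$ is continuous. For large $k_0$,

$$\int_{\mathbb T^2}\Theta(t)\le\|\sigma\|_{L^1}\le C\sum_k4^k(\tau_k+\varepsilon_k^2)\le C\sum_{k\ge k_0}\theta_k\le\frac14.$$

If $(t,x)\in\mathcal C_k^2$ and $t<t_*$, the speed bound shows that $(t-\varepsilon_k^2,t)\times B(x,\varepsilon_k)\subset\mathcal C_k^4$. Hence $\Theta(t,x)\ge5(1-e^{-1/4})\ge1$.

The function $P_tu_0-\Lambda\Theta-U$ is therefore nonpositive on $\bigcup\mathcal C_k^2$, as well as at $t=0$. By (H2), it is a subsolution of the heat equation elsewhere. So it is nonpositive for all $t<t_*$, and integration in $x$ gives the result. ∎

### 5.3. An upper bound after the time $t_*$

**Lemma 5.2.** *Let $k_0$ be large and $q>1$. Suppose that $u\in L^1(0,T;W^{1,1})$, with $H(\cdot,Du)\in L^1$, satisfies (4.4) for some $f\ge0$. Then*

$$\int_{\mathbb T^2}u(t)\le\frac\Lambda8+C_q\big(1+\|f\|_{L^q(0,T;L^1)}\big)\qquad\text{for a.e. }t>t_*.$$

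*Proof.* We test (4.4) with a density that follows the corridors and then spreads over the torus.

*Step 1: the test function.* Mollifying the indicator of a unit square, we obtain a smooth probability density $\phi$, supported in the unit disc, with $\sum_{z\in\mathbb Z^2}\phi(\cdot-z)=1$. Since $\phi\ge0$ has bounded second derivatives, $|D\phi|^2\le C\phi$. We call $r^{-2}\phi((x-X)/r)$ the bump of centre $X$ and radius $r$.

Fix $k\ge k_0$ and define $\varphi$ as follows.

- On $[s_j,s_{j+1}]$, for $k_0\le j\le k$, it is the average over $y\in\Gamma_{j+1}$ of the bumps centred at $X_{j,y}(t)$. Their radius decreases linearly from $\varepsilon_j$ to $\varepsilon_{j+1}$.
- On $[s_{k+1},t_*+\tau_k]$, it is constant in time.
- On $[t_*+\tau_k,t_*+2\tau_k]$, the centres stay fixed and the radius increases linearly to $\ell_{k+1}$.
- Afterwards, $\varphi=1$.

The pieces match continuously. Call the interval $[s_j,s_{j+1}]$ stage $j$ if $j<k$, and call $[s_k,t_*+2\tau_k]$ stage $k$. Stage $j$ lasts at most $4\tau_j$. During it, $\chi_j=1$ on the support of $\varphi$, and $\varphi\le C\theta_j^{-2}$ because the bumps have bounded overlap. Since $\sum\tau_j\theta_j^{-2q'}<\infty$,

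$$\|\varphi\|_{L^{q'}(0,T;L^\infty)}\le C_q\quad\text{independently of }k.\tag{5.2}$$

*Step 2: the cost of one bump.* During stage $j$, each bump $\beta$ satisfies $\partial_t\beta+\operatorname{div}(\beta\xi)=0$, where $\xi=X'+r'(x-X)/r$. On its support, $|\xi|\le2/\varepsilon_j$. As $r\ge\varepsilon_j/4$, the field $Y=\beta\xi-D\beta$ satisfies

$$|Y|^2\le C\varepsilon_j^{-2}r^{-2}\beta.$$

Where $\beta>0$ and $|p|\le1/\kappa_j$, (H3) and (5.1) give

$$Y\cdot p-\beta H\le\frac{|Y|^2}{2A_j\beta}+CA_jR_j^2\beta\le\frac{C\theta_j}{\tau_jr^2}.$$

Where $\beta>0$ and $|p|\ge1/\kappa_j$,

$$Y\cdot p-\beta H\le|p|\big(C\varepsilon_j^{-2}\sqrt\beta-\beta/\kappa_j\big)\le C\kappa_j\varepsilon_j^{-4}|p|.$$

Thus, with $\delta=C\sup_{j\ge k_0}\kappa_j\varepsilon_j^{-4}$,

$$\int_{\mathbb T^2}u\,\partial_t\beta-Du\cdot D\beta-\beta H(\cdot,Du)\le\frac{C\theta_j}{\tau_j}+\delta\|Du(t)\|_{L^1}.$$

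Note that $\delta\to0$ as $k_0\to\infty$.

*Step 3: summation.* We have $\int u_0\varphi(0)=0$. Use $\varphi$, cut off at time $t$, in (4.4). By Step 2, (5.2) and $H\ge0$, for a.e. $t>t_*+2\tau_k$,

$$\int u(t)\le C\sum_j\theta_j+C_q\|f\|_{L^q(L^1)}+\delta\|Du\|_{L^1((0,t)\times\mathbb T^2)}.$$

Since $k$ is arbitrary, this holds for a.e. $t>t_*$.

We may assume that $\int u(t)\ge0$. By (4.4), $u$ solves the heat equation with datum $u_0$ and source $f-\lambda$, where $\lambda$ is a nonnegative measure. The mass of $\lambda$ up to time $t$ is then at most $\Lambda+\|f\|_{L^1}$. Duhamel's formula gives

$$\|Du\|_{L^1((0,t)\times\mathbb T^2)}\le C_T(\Lambda+\|f\|_{L^1}).$$

It remains to choose $k_0$ so that $\delta C_T\le1/8$. ∎

### 5.4. Proof of Theorem 3.1

(a) Let $(u,m)$ be a limit of the scheme. On each interval $[0,t_1]$ with $t_1<t_*$, the smooth function $U$ solves (2.1) with right-hand side $o(1)$. Since $F\ge0$, comparison gives $u\ge U$ for $t<t_*$. Lemma 5.1 yields the first half of (3.1).

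Let $q=1+1/r$. Then $F(m)^q\le C(1+mF(m))$, so Lemma 4.2 gives $\|F(m)\|_{L^q(Q)}\le C(1+\Lambda)^{1/q}$. Proposition 4.3 and Lemma 5.2 yield the second half of (3.1) for large $\Lambda$. This is incompatible with $u\in C([0,T];L^1)$.

(b) Suppose that $(u,m)$ is a weak solution. Conservation of mass gives $\|F(m(t))\|_{L^1}\le C$. So Lemma 5.2 again yields the second half of (3.1) for large $\Lambda$.

By (H1), on each $[0,t_1]$ with $t_1<t_*$, the function $w=u-U$ solves

$$Lw+b\cdot Dw=F(m),\qquad w(0)=0,$$

with $b$ bounded. Duhamel's formula with an exponential weight shows that this linear problem has a unique solution in $L^1(0,t_1;W^{1,1})$, depending continuously on the source in $L^1$. For bounded nonnegative sources, the solution is nonnegative by the maximum principle. Hence $w\ge0$, and the first half of (3.1) holds too. This contradicts $u\in C([0,T];L^1)$. ∎

## 6. $L^1$-compactness at the critical growth

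Let $\Phi(s)=C_\Phi\big(1+s^2\log^2(2+s)\big)$, with $C_\Phi\ge1$. This section is devoted to the following statement.

**Theorem 6.1.** *Let $u_h$ be grid functions whose initial values are the nodal values of a continuous function $u_0$. Suppose that*

$$L_hu_h\ge-\Phi(|\nabla_h^-u_h|),$$

*and that $(L_hu_h)^+$ is equi-integrable on $Q$ as $h\to0$. Then $L_hu_h$ is equi-integrable on $Q$.*

### 6.1. Removing the source

Fix $\lambda>0$ and set $\hat u^0=u^0$. Recursively, let $\hat u^{n+1}$ be the largest grid function such that

$$\hat u^{n+1}\le u^{n+1},\qquad(L_h\hat u)^{n+1}\le\lambda.$$

It exists because the admissible set is nonempty, closed, bounded above and stable under maxima.

Where $\hat u<u_h$, maximality gives $L_h\hat u=\lambda$. Where $\hat u=u_h$, we have $L_h\hat u\ge L_hu_h$ and $|\nabla_h^-\hat u|\ge|\nabla_h^-u_h|$. After increasing $C_\Phi$ by $\lambda$, the function $v_h=\hat u-\lambda t$ therefore satisfies

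$$0\le\mu_h:=-L_hv_h\le\Phi(|\nabla_h^-v_h|).\tag{6.1}$$

The difference $w=u_h-\hat u$ is nonnegative and vanishes initially, so $\int_QL_hw\ge0$. The two cases above also show that $(L_hw)^+\le(L_hu_h-\lambda)^+$. Hence

$$\|L_hw\|_{L^1}\le2\|(L_hu_h-\lambda)^+\|_{L^1},$$

which is uniformly small for large $\lambda$.

It is thus enough to prove that $\mu_h$ is equi-integrable under (6.1). Moreover, it suffices to find an equi-integrable subsequence within any given subsequence.

### 6.2. The concentration set

Extend $v_h$ up to time $2T$ by $L_hv_h=0$. For a smooth $\phi\le u_0$, (6.1) and the maximum principle give

$$\phi-C_\phi t\le v_h\le\max u_0.$$

Hence $|v_h|\le M$, and $\mu_h$ has mass at most $2M$. Its mass up to time $t_n$ is at most $\|u_0-\phi\|_\infty+C_\phi t_n$. So a short initial interval carries uniformly small mass. We may therefore fix a small $a>0$ and work on

$$K=[2a,T]\times\mathbb T^2\subset Q'=(a,3T/2)\times\mathbb T^2.$$

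By Lemma 4.1, we may assume that $v_h\to v$ in $L^2$, that $v_h(s)\to v(s)$ in $L^2(\mathbb T^2)$ for a.e. $s$, and that $\mu_h\rightharpoonup\mu=-Lv$.

Let $T_\delta$ denote truncation at $\pm\delta$. If $w$ is bounded and $Lw$ is a finite measure, mollifying and testing with $T_\delta w$ gives

$$\int_{Q'}|DT_\delta w|^2\le\delta\big(\|w\|_\infty+\|Lw\|_{\mathcal M}\big).\tag{6.2}$$

In particular, $Dv\in L^2(Q')$.

We shall use the scales

$$J=J_k=10^k,\qquad\rho=\rho_k=e^{-J},\qquad R=\rho^{-5},\qquad A=36C_\Phi J^2.$$

Thus $\rho_{k+1}=\rho^{10}$, and $\Phi(s)\le C_\Phi+As^2$ for $s\le R$. For each $k$, introduce the Lipschitz envelope

$$V_h(t,x)=\min_{y\in h\mathbb Z^2}\big\{v_h(t,y)+R|x-y|_1\big\}.$$

**Lemma 6.2.** *Along a further subsequence, for every $k$, $V_h$ converges to a function $V$ which is Lipschitz in $x$ and satisfies*

$$-M\le V\le v,\qquad|DV|\ge R\ \text{ a.e. on }\{V<v\},\qquad LV\ge-C_\Phi-A|DV|^2.\tag{6.3}$$

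*Let $\overline v,\underline v$ be the upper and lower half-relaxed limits of $v_h$ along this subsequence. For a.e. $s$, all $t>s$ and all $x$,*

$$\overline v(t,x)\le P_{t-s}v(s)(x),\qquad\underline v(t,x)\ge P_{t-s}V(s)(x)-\Phi(R)(t-s).\tag{6.4}$$

*Proof.* Suppose that the minimum defining $V_h(t,x)$ is attained at $y$. The function $v_h(\cdot,\cdot+y-x)+R|x-y|_1$ touches $V_h$ from above at $(t,x)$. Hence

$$L_hV_h\ge-\Phi(|\nabla_h^-V_h|)\ge-\Phi(R).$$

If $y\ne x$, one step from $x$ towards $y$ lowers $V_h$ by $Rh$. Thus $|\nabla_h^-V_h|=R$ wherever $V_h<v_h$.

The function $L_hV_h$ is bounded below and has bounded integral, so it is bounded in $L^1$. Lemma 4.1 and a diagonal argument give a.e. convergence of $V_h$ and of its difference quotients. These quotients are bounded by $R$, and (6.3) follows. We may also assume that $V_h(s)\to V(s)$ in $L^2$ for a.e. $s$.

The discrete versions of (6.4) follow from $L_hv_h\le0$, $L_hV_h\ge-\Phi(R)$ and $v_h\ge V_h$. To pass to the limit, suppose that $\phi_h\to\phi$ in $L^2$ and $n\Delta t\to\tau>0$. The Fourier multipliers of $(I-\Delta t\Delta_h)^{-n}$ converge pointwise to those of $P_\tau$. They are bounded by $(1+16n\Delta t|\xi|^2)^{-1}$, which is square summable on $\mathbb Z^2$. Hence $(I-\Delta t\Delta_h)^{-n}\phi_h\to P_\tau\phi$ uniformly, and (6.4) follows. ∎

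Let $\Sigma\subset K$ be the compact set of points that have no neighbourhood on which $\mu_h$ is uniformly bounded. We shall prove that

$$\mu(\Sigma)=0.\tag{6.5}$$

This implies Theorem 6.1. Indeed, $\Sigma$ then has an open neighbourhood $O$ for which $\limsup\mu_h(O)\le\mu(\overline O)$ is as small as we wish, and $\mu_h$ is uniformly bounded on $K\setminus O$.

Let $Q_r(z)$ be the closed ball for the parabolic distance $\max(|x|,|t|^{1/2})$. For $z\in K$ and large $k$, set

$$S_k=\max_{Q_{\rho_k}(z)}\overline v,\qquad I_k=\min_{Q_{\rho_k}(z)}\underline v,\qquad\omega_k=S_k-I_k,\qquad c_k=\omega_k-\omega_{k+1}.$$

**Lemma 6.3.** *For all large $k$ and all $z\in\Sigma$, we have $\omega_k(z)\ge J^{-3}$.*

*Proof.* Suppose that $\omega_k(z)<\eta:=J^{-3}$. For small $h$, the oscillation of $v_h$ on $Q_\rho(z)$ is at most $\eta$. Choose a smooth $\theta\ge0$ that vanishes on $Q_{\rho/4}(z)$, equals $\eta$ outside $Q_{\rho/2}(z)$, and satisfies $|\partial_t\theta|+|D^2\theta|\le C\eta/\rho^2$.

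Let $r=c\rho$, with $c$ a small absolute constant, and let $\psi(s)=2\eta(2s/r-s^2/r^2)$. Maximize

$$v_h(t,x)-v_h(t,y)-\psi(|x-y|_1)-\theta(t,x)$$

over the grid points with $(t,x)\in Q_{3\rho/4}(z)$ and $|x-y|_1\le r$.

If the maximum is positive, then $(t,x)\in Q_{\rho/2}(z)$ and $0<|x-y|_1<r/2$. Say that $x_1\ne y_1$. We vary $x$ and $y$ separately in the first direction, vary them together in the second direction, and take one step back in time. This gives

$$L_hv_h(t,x)-L_hv_h(t,y)\ge\frac{8\eta}{r^2}-\frac{C\eta}{\rho^2}\ge\frac\eta{r^2}.$$

Varying $y$ alone gives $|\nabla_h^-v_h|(t,y)\le4\eta/r$. By (6.1),

$$\frac\eta{r^2}\le\Phi(4\eta/r)\le C+CJ^2\frac{\eta^2}{r^2},$$

which is false for large $k$.

The maximum is therefore nonpositive. So $|\nabla_h^-v_h|\le4\eta/r$ at the nodes of $Q_{\rho/4}(z)$, and $z\notin\Sigma$ by (6.1). ∎

### 6.3. Energy near a point of concentration

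Call $z\in K$ **$k$-steady** if $\omega_k\ge J^{-3}$ and $\omega_{k+1}\ge10^{-4}\omega_k$. We show that near such a point, $v$ has Dirichlet energy in many frequency bands. For integers $4J\le j<8J$, these bands are selected by the operators

$$\Pi_j=P_{\sigma_j}-P_{\sigma_j'},\qquad\sigma_j=e^{-j-24k},\quad\sigma_j'=e^{-j+24k}.$$

**Lemma 6.4.** *Fix $C_0$ and let $k$ be large. Let $z$ be $k$-steady, and set $N=1+Jc_k(z)$. Suppose that $D\psi\in L^2(Q')$ and*

$$|\psi|\le2M\ \text{ in }Q',\qquad|D(v-\psi)|\le C_0/\rho\ \text{ in }Q_{\rho/2}(z).\tag{6.6}$$

*Then, for at least $2J$ values of $j$, there is $r\in(0,\rho)$ such that*

$$\mu(Q_{5r}(z))\le C\,\frac{Nk}{\omega_k}\int_{Q_r(z)}|D\Pi_j\psi|^2.\tag{6.7}$$

*Proof.* Choose $(t',x')\in Q_{\rho_{k+1}}(z)$ with $\underline v(t',x')=I_{k+1}$. Note that $N\le CJ$.

*Step 1: a frequency bound.* Define a probability density $\pi_\tau$ on $\mathbb R^2$, its normalizing constant $Z(\tau)$, and a frequency $\mathcal N(\tau)$ by

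$$\pi_\tau(y)=\frac{G_\tau(y-x')\,e^{-2AV(t'-\tau,y)}}{Z(\tau)},\qquad\mathcal N(\tau)=A^2\tau\int|DV(t'-\tau,y)|^2\pi_\tau(y)\,dy.$$

The chain rule, justified by mollification, and (6.3) give

$$Le^{-2AV}\le\big(2AC_\Phi-2A^2|DV|^2\big)e^{-2AV}.$$

Thus $\tilde Z=e^{2AC_\Phi\tau}Z$ satisfies $\tilde Z'\ge2\mathcal N\tilde Z/\tau$ in the sense of distributions. Jensen's inequality and (6.4) give $\tilde Z(0+)\ge e^{-2AI_{k+1}}$.

Since $R\rho/2>2M$, we have $V\ge I_k$ a.e. in $Q_{\rho/2}(z)$. For $\tau\le2\rho^4$, the points outside this cylinder contribute at most $Ce^{2AM-c/\rho^2}$ to $Z$. Hence $\tilde Z(\tau)\le2e^{-2AI_k}$ in this range. As $I_{k+1}-I_k\le c_k$, it follows that

$$\int_0^{\rho^4}\mathcal N(\tau)\,\frac{d\tau}\tau\le Ac_k+1\le C_1JN.$$

Call $\tau$ good if $\mathcal N(\tau)\le C_1N$. The other values have logarithmic measure at most $J$. So for at least $2J$ of the $4J$ indices $j$, the good values fill at least half of $[e^{-j-1},e^{-j}]$ in logarithmic measure.

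Fix such a $j$ and, discarding a null set, a good $\tau$ in this interval. Then $\rho^8\le\tau\le\rho^4$. Put $s=t'-\tau$.

*Step 2: the shape of $\pi_\tau$.* We have

$$D\pi_\tau=-\Big(\frac{y-x'}{2\tau}+2A\,DV\Big)\pi_\tau.$$

Let $M_2=\int|y-x'|^2\pi_\tau$. Multiplying by $y-x'$ and integrating gives $M_2/(2\tau)\le2+2(M_2\mathcal N/\tau)^{1/2}$. Therefore

$$\int|y-x'|^2\pi_\tau\le CN\tau,\qquad\|D\pi_\tau\|_{L^1}\le C\sqrt{N/\tau}.\tag{6.8}$$

The density $G=G_\tau(\cdot-x')$ satisfies the same bounds.

The relative entropy of $\pi_\tau$ with respect to $G$ is nonnegative. Hence

$$\int V(s)\pi_\tau\le-\frac{\log Z(\tau)}{2A}\le I_{k+1}+C_\Phi\tau.$$

By (6.3), the set $\{V(s)<v(s)\}$ has $\pi_\tau$-measure at most $\mathcal N/(A^2R^2\tau)\le CN\rho^2$. Consequently $\int v(s)\pi_\tau\le I_{k+1}+O(J^{-4})$.

On the other hand, apply (6.4) at a point of $Q_{\rho_{k+1}}(z)$ where $\overline v=S_{k+1}$. This gives $\int v(s)G\ge S_{k+1}-C\rho^{10}/\sqrt\tau$. With the notation $\langle w\rangle=\int w(s,\cdot)(G-\pi_\tau)$, we obtain

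$$\langle v\rangle\ge10^{-4}\omega_k-O(J^{-4}).\tag{6.9}$$

*Step 3: oscillation in one band.* From (6.6), (6.8) and the standard bounds for the heat semigroup,

$$|\langle v-\psi\rangle|\le\frac{C\sqrt{N\tau}}\rho,\qquad|\langle\psi-P_{\sigma_j}\psi\rangle|\le C\sqrt{\frac{N\sigma_j}\tau},\qquad|\langle P_{\sigma_j'}\psi\rangle|\le C\sqrt{\frac{N\tau}{\sigma_j'}}.$$

For the second estimate, the semigroup is moved onto $G-\pi_\tau$. Since $e^{24k}\ge J^{10}$, all three quantities are $O(J^{-4})$. So (6.9) also holds for $b=\Pi_j\psi(s)$.

The oscillation bound for $v$ and (6.6) imply that, for all $y\in\mathbb R^2$,

$$|b(y)-b(x')|\le\omega_k+C\,\frac{|y-x'|+\sqrt{\sigma_j}}\rho+C\,\frac{|y-x'|}{\sqrt{\sigma_j'}}.$$

The last two terms have integral $O(J^{-4})$ against $G+\pi_\tau$.

Take $\ell=C_2(Ne^{-j})^{1/2}$, with $C_2\ge1$ so large that $G+\pi_\tau$ has mass at most $10^{-6}$ outside $B(x',\ell)$. This is possible by (6.8). Then

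$$\langle b\rangle\le2\operatorname{osc}_{B(x',\ell)}b+10^{-6}\omega_k+O(J^{-4}).$$

Since $\omega_k\ge J^{-3}$, we conclude that $\operatorname{osc}_{B(x',\ell)}b\ge10^{-5}\omega_k$ for large $k$.

*Step 4: energy and mass.* For $y\in B(x',\ell)$ and $0<\epsilon<\ell$, the means of $b$ on $B(y,\epsilon)$ and on $B(x',2\ell)$ differ by at most

$$C\int_{B(x',2\ell)}\frac{|Db(y')|}{\epsilon+|y-y'|}\,dy'\le C\Big(1+\log\frac\ell\epsilon\Big)^{1/2}\|Db\|_{L^2(B(x',2\ell))}.$$

Also $|Db|\le C\sigma_j^{-1/2}$. Take $\epsilon=c\,\omega_k\sqrt{\sigma_j}$ with $c$ small. Then the mean on $B(y,\epsilon)$ is within $10^{-6}\omega_k$ of $b(y)$, and $\log(\ell/\epsilon)\le Ck$. Step 3 gives

$$\int_{B(x',2\ell)}|Db|^2\ge c\,\omega_k^2/k.$$

Integrating over the good $\tau$, we get, with $r=3\ell$,

$$\int_{Q_r(z)}|D\Pi_j\psi|^2\ge c\,e^{-j}\omega_k^2/k.$$

Finally, $10r<\rho$ for large $k$. Testing $\mu=-L(v-I_k)$ with a cutoff function supported in $Q_{10r}(z)$ gives

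$$\mu(Q_{5r}(z))\le C\omega_kr^2\le C\omega_kNe^{-j}.$$

The last two inequalities prove (6.7). ∎

Define

$$\mathcal E_k(\psi)=\int_{Q'}D\psi\cdot\big(P_{e^{-9J}}-P_{e^{-3J}}\big)D\psi.$$

The intervals $[3J_k,9J_k]$ are disjoint. By Plancherel's theorem, $\mathcal E_k\ge0$ and

$$\sum_k\mathcal E_k(\psi)\le\|D\psi\|_{L^2(Q')}^2.\tag{6.10}$$

**Corollary 6.5.** *Let $k$ be large, and let $E$ be a Borel set of $k$-steady points. Suppose that $(1+Jc_k)/\omega_k\le\lambda$ on $E$, and that a single function $\psi$ satisfies the assumptions of Lemma 6.4 at every $z\in E$. Then*

$$\mu(E)\le C\lambda k^2J^{-1}\mathcal E_k(\psi).$$

*Proof.* Fix $j$. By the Vitali covering lemma, the points of $E$ at which (6.7) holds with this $j$ lie in a Borel set of $\mu$-measure at most $C\lambda k\|D\Pi_j\psi\|_{L^2(Q')}^2$. Every point of $E$ lies in at least $2J$ of these sets.

The operator $\Pi_j$ lies between $0$ and the identity. It is the sum of $48k$ consecutive nonnegative operators $P_{e^{-i-1}}-P_{e^{-i}}$, all with $3J\le i<9J$. Hence $\sum_j\|D\Pi_j\psi\|_{L^2(Q')}^2\le48k\,\mathcal E_k(\psi)$, and summing over $j$ gives the claim. ∎

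### 6.4. Proof of (6.5)

*Step 1: decay of the oscillation.* For large $k$, let

$$E_k=\{z\in\Sigma:\ \omega_k\ge k^{-5},\ c_k\le5\omega_k/k\}.$$

These points are $k$-steady. Corollary 6.5, with $\psi=v$ and $\lambda=k^5+5J/k\le CJ/k$, gives $\mu(E_k)\le Ck\,\mathcal E_k(v)$. By (6.10),

$$\sum_kk^{-1}\mathbf 1_{E_k}(z)<\infty\qquad\text{for }\mu\text{-a.e. }z\in\Sigma.$$

Put $y_k=k^5\omega_k(z)$. Since $(1+1/k)^5(1-5/k)\le1$, the definition of $E_k$ gives

$$y_{k+1}\le\max\big\{32,\ y_k\exp\big(5k^{-1}\mathbf 1_{E_k}(z)\big)\big\}.$$

So for $\mu$-a.e. $z\in\Sigma$, the sequence $y_k$ is bounded. In particular, $\omega_k\le k^{-4}$ for all large $k$.

*Step 2: truncation.* For a dyadic number $\delta\in[J^{-3},2k^{-4}]$, let $E_{k,\delta}$ be the set of $k$-steady points with $\delta/2<\omega_k\le\delta$. Let $v_\rho$ be a parabolic mollification of $v$ at scale $\rho/2$, and take

$$\psi=T_\delta(v-v_\rho).$$

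If $z\in E_{k,\delta}$, then $|v-v_\rho|\le\delta$ in $Q_{\rho/2}(z)$. Thus $v-\psi=v_\rho$ there, and (6.6) holds. By (6.2), $\mathcal E_k(\psi)\le C\delta$. Corollary 6.5 with $\lambda=2/\delta+J$ gives

$$\mu(E_{k,\delta})\le Ck^2(J^{-1}+\delta).$$

There are $O(k)$ values of $\delta$. The sum over them is at most $C(k^3/J+k^{-2})$, which is summable in $k$.

By the Borel–Cantelli lemma and Step 1, $\mu$-a.e. $z\in\Sigma$ is $k$-steady for only finitely many $k$. At such a point, Lemma 6.3 forces $\omega_{k+1}<10^{-4}\omega_k$ for all large $k$. Then $\omega_k=O(J_k^{-4})$, which contradicts the same lemma. This proves (6.5), and with it Theorem 6.1. ∎

## 7. From the discrete to the continuous system

### 7.1. Stability of the Bellman equation: proof of Theorem 3.2

Take the subsequence of Proposition 4.3. By $(\mathbf g_1)$,

$$g(t,x,q)\le g(t,x,-q_1^-,q_2^+,-q_3^-,q_4^+).$$

So (2.1) and (G$_2$) give, for a suitable $C_\Phi$,

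$$-\Phi(|\nabla_h^-u_h|)\le L_hu_h\le F(m_h)+C(1+|\nabla_hu_h|).$$

The right-hand side converges in $L^1$. By Theorem 6.1, $g=F(m_h)-L_hu_h$ is equi-integrable. It converges a.e. to $H(\cdot,Du)$, hence also in $L^1$. Thus (4.4) is an equality, and $(u,m)$ is a weak solution.

It remains to bound $m_h$ in $L^\beta$ for each $\beta\in(1,2)$. Choose $s\in(1,2)$ with $(1-1/\beta)/s<1/4$. By (4.2) and (G$_2$), we have $|g_q|^s\le C(1+|g^*|)$. Hölder's inequality and Lemma 4.2 give

$$\|m_hg_q\|_{L^r}\le C\|m_h\|_{L^\beta}^{1-1/s},\qquad\frac1r=\frac1s+\frac{1-1/s}\beta.$$

Since $1/r-1/\beta<1/4$, Young's inequality in (4.5), together with (4.1), yields

$$\|m_h\|_{L^\beta}\le C+C\|m_h\|_{L^\beta}^{1-1/s}.$$

This is the required bound. Convergence in every $L^\beta$ with $\beta<2$ follows by interpolation. ∎

### 7.2. Loss of continuity of the density: proof of Theorem 3.3

We take $u_0=\sum_{k\ge1}a_k\phi_k$, where $a_k=2^{-k^2}$ and the functions $0\le\phi_k\le1$ are smooth. Then $0\le u_0\le1$. By Lemma 4.2 and (4.2),

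$$\int_0^t\!\!\int_{\mathbb T^2}m_h|g_q|\le\varpi(t):=\inf_{R>0}\frac{C+C_Rt}R.\tag{7.1}$$

The function $\varpi$ does not depend on the $\phi_k$, and $\varpi(0+)=0$.

Let $\theta=2^{-k-2}$, and let $\ell=\ell_k$ be the inverse of an integer, to be chosen. We require that $\phi_k=0$ on the discs of radius $\theta\ell$ centred on $\ell\mathbb Z^2$, and that $\phi_k=1$ outside the doubled discs. Thus

$$|\{\phi_k<1\}|\le4^{-k}.\tag{7.2}$$

Suppose that $U=\sum_{j<k}a_j\phi_j$ has been fixed, and put $b=\sum_{j>k}a_j\le4^{-k}a_k$. Choose $A$ such that

$$A^{-1}\big(1+\log(1+4A/\theta^2)\big)\le b/2.$$

Then choose $B$ such that $H\ge A|p|^2-B+\sup F+1$. For $y\in\ell\mathbb Z^2$ and $s=\theta^2\ell^2/(4A)$, let

$$W(t,x)=U(y)+2b+\frac{|x-y|^2}{4A(t+s)}+\frac1A\log\Big(1+\frac ts\Big)+Bt.$$

We have $LW+A|DW|^2=B$, so $LW+H(\cdot,DW)\ge\sup F+1$.

If $\ell\|DU\|_\infty\le b$, then $W(0)\ge u_0$ on $\mathbb R^2$. Indeed, $u_0\le U(y)+2b$ in $B(y,\theta\ell)$, and $W(0)\ge1$ elsewhere. As $u_h$ is uniformly bounded, $W>u_h$ outside a fixed ball. Consistency and comparison therefore give $u_h\le W$ at the nodes, for small $h$ and $\Delta t$.

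Choose $t_n\to\ell^2$, and for each $x$ take the nearest $y$. If $B\ell^2\le b/2$, we obtain

$$u^n\le U+4b+o(1).$$

Now use (4.3), followed by (2.2) with $w=U$ and (7.1):

$$(m^0,u^0)\le(m^n,u^n)+Ct_n\le(m^0,U)+4b+C_U\big(\ell^2+\varpi(2\ell^2)\big)+o(1).$$

Fix $\ell_k$ so small that the preceding conditions hold and $C_U(\ell^2+\varpi(2\ell^2))\le b$. This choice does not depend on the later $\phi_j$, so the induction can proceed.

Since $u_0-U\ge a_k\phi_k$, every limit of the scheme satisfies

$$\int\phi_k\,dm(0)\le5b/a_k\le5\cdot4^{-k}\qquad\text{for all }k.$$

By the Borel–Cantelli lemma, $m(0)$ is carried by the set of points at which $\phi_k<1$ for all large $k$. By (7.2), this set has Lebesgue measure zero. ∎

The comparison with smooth barriers used here and in §5.4 is the standard argument for monotone schemes [5].
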